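# A Moments Accountant for Two Gaussian Mixtures and the Privacy of Weights Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuffling the weights of a network by a secret symmetry turns both output distributions of the Gaussian mechanism into mixtures. The closed form of the moments accountant requires one of them to be a single Gaussian. We remove this requirement. For any two Gaussian location mixtures with bounded means, in any dimension and at every integer order, the Rényi divergence is at most the classical formula after a Sinkhorn rescaling. For shuffling, the bound is a ratio of three group averages and holds at arbitrary weights. We use it to determine the worst-case Rényi privacy of the shuffled Gaussian within a factor of 4 in the noise, for every compact group and every symmetric convex set of queries. For permutations we evaluate the resulting formula exactly. We also show that in Transformer-sized models, the repeated shuffles of DPSGD can be undone from the iterates.

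## I. Introduction

Differentially private stochastic gradient descent (DPSGD) [1] clips gradients and adds Gaussian noise. Its accuracy depends on amplification: a secret random choice made during training allows less noise at the same guarantee. Such a choice makes the output a Gaussian mixture, so proving amplification means bounding a divergence between mixtures.

Yang, Ji and Xiang [2] proposed a new secret choice. The neurons and attention channels of a Transformer can be reordered without changing its function, and they reorder them at random after every step. To measure the gain, they set the moments accountant aside as unsuited to mixtures and approximate a sum of log-normal variables by one log-normal. This predicts a noise variance of order $1/\log d$ for $d$ shuffled weights. The approximation has no error bound, so it does not give a guarantee.

The obstacle they met is general. The accountant needs $\int p^k/q^{k-1}$. When $q$ is one Gaussian, we expand the numerator and integrate. Shuffling makes $q$ a mixture too, and a sum in the denominator does not expand. Pairing the components of $p$ and $q$ avoids the problem, but it amounts to revealing the shuffle.

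Our approach is to cancel the denominator. We give the adversary one auxiliary observation whose distribution contributes exactly the missing factor. Choosing that distribution is a Sinkhorn scaling problem, and for a group orbit its solution is explicit.

Our contributions are as follows.

- **An accountant for any two Gaussian mixtures** (Theorem 1). It assumes no symmetry, has no dimension-dependent constant, and is exact when the reference is one Gaussian.
- **A closed form for shuffling at arbitrary weights** (Theorem 2), for every compact group.
- **The worst-case privacy curve** (Theorem 3), with upper and lower bounds that differ by a factor of 4 in the noise at every sensitivity and integer order. Theorem 4 evaluates it for permutations.
- **A limit on shuffled DPSGD** (Theorem 5). At the model sizes of [2], shuffles after the first add essentially no privacy to the trajectory.

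## II. Related Work

**A mixture against one Gaussian.** The second-moment identity for this case is classical [4]. Its higher orders are used in privacy accounting by Liew and Takahashi [5], Feldman and Shenfeld [6], Dong, Chen and Özgür [7], and Schuchardt and Kalinin [8]. The closest result to our Theorem 2 is in [7], which gives (5) at integer orders when the reference input is zero. Recent work studies the tightness of second moments under a rescaling of the noise [9], [10]. In all these formulas one distribution is a single Gaussian.

**Two mixtures.** Wang et al. [11] refine joint convexity using trade-off functions. Bandeira, Niles-Weed and Rigollet [12] compare orbit mixtures through moment tensors when the noise is at least of the order of the signal norm. Han and Niles-Weed [13] compare permutation mixtures with product distributions. Lee and Ma [14] compare different divergences for means in a fixed ball. We know of no earlier extension of the exact moment formula to an arbitrary mixture reference.

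**Shuffle-DP.** Amplification by shuffling users [15] concerns inputs that differ in one position. In weights shuffling, one record can change every position.

**Tools.** Equation (2) is the symmetric multi-marginal form of Sinkhorn scaling [16]. The ratio in (5) has the debiased form of a Sinkhorn divergence [17]. Lemma 3 uses derivative identities familiar from Langevin analysis [18]. Theorem 4 combines Ball's lifting of isotropic vectors [20] with the graph-operator technique of Mingo and Speicher [21]. Theorem 5 is a nearest-neighbor argument of the kind used for planted matchings [24].

## III. Preliminaries

### A. Differential Privacy

For $\alpha>1$, the Rényi divergence is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.$$
It is nondecreasing in $\alpha$ and does not increase under post-processing. If each of $T$ adaptive steps has divergence at most $\varepsilon_\alpha$ on neighboring datasets, their joint output is $\big(T\varepsilon_\alpha+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP [3].

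### B. Model Structure

Weights lie in $\mathbb R^n$, and $G$ is a compact group of orthogonal maps. Unless stated otherwise, $g,g_1,g_2,\dots$ are independent and uniform in $G$.

**Definition 1 (Shuffled Gaussian).** On input $f$, the mechanism outputs $gf+\sigma Z$ with $Z\sim\mathcal N(0,I)$. Its law is denoted $P_f$.

### C. Sums of Log-Normal Variables

All mixing measures below have bounded support. Write $\gamma=\mathcal N(0,I)$ and
$$e_x(z)=e^{\langle x,z\rangle-\|x\|^2/2},\qquad L_\lambda=\int e_x\,d\lambda(x),\qquad H(x_1,\dots,x_k)=\sum_{i<j}\langle x_i,x_j\rangle .$$
For a finite measure $\lambda$, the convolution $\lambda*\gamma$ has density $L_\lambda$ with respect to $\gamma$. Expanding a square gives
$$\prod_{i=1}^k e_{x_i}=e^{H(x_1,\dots,x_k)}\,e_{x_1+\dots+x_k},\qquad \int L_\lambda^k\,d\gamma=\int e^H\,d\lambda^{\otimes k}.\tag{1}$$

**Lemma 1.** For bounded i.i.d. vectors $X_i$ and $k\ge2$, let $M_k(s)=\mathbb E\,e^{sH(X_1,\dots,X_k)}$.

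(a) On $[0,\infty)$, $\log M_k$ is convex and nondecreasing, and it vanishes at 0.

(b) For $l\ge k$, we have $M_l(s)\le M_k\big(\frac{l(l-1)}{k(k-1)}s\big)$.

*Proof.* A log-moment generating function is convex, and here its slope at zero is $\binom k2\|\mathbb EX_1\|^2\ge0$. For (b), $H(X_1,\dots,X_l)$ is the average of $\frac{l(l-1)}{k(k-1)}H(X_S)$ over subsets $S$ of size $k$. Apply Jensen's inequality. ∎

### D. Gaussian Inequalities

We use two classical facts [19].

*Log-Sobolev inequality.* If $h$ is a smooth positive probability density with respect to $\mathcal N(f,tI)$, then $\mathbb E[h\log h]\le\frac t2\mathbb E[h\|\nabla\log h\|^2]$ under that Gaussian.

*Hypercontractivity.* Let $\lambda_a$ be the law of $\sqrt a X$. For $0<a\le1$ and $\beta>1$, we have $\|L_{\lambda_a}\|_{1+(\beta-1)/a}\le\|L_{\lambda_1}\|_\beta$, with norms taken under $\gamma$.

## IV. Methodology

**Motivation.** An extra observation can only increase a divergence, so we are free to choose one that makes the divergence computable. By (1), an integer power of $L_\lambda$ is again of the form $L_\eta$. An observation built from $\eta$ will therefore cancel a power of $L_\lambda$ in the denominator.

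### A. An Accountant for Two Mixtures

**Definition 2 (Scaling function).** Fix an integer $k\ge2$, a noise level $\sigma$ and a probability measure $\nu$. A scaling function is a continuous $\Psi:\mathbb R^n\to(0,\infty)$ such that
$$\Psi(x)=\mathbb E\left[\frac{e^{H(x,Y_2,\dots,Y_k)/\sigma^2}}{\Psi(Y_2)\cdots\Psi(Y_k)}\right],\qquad Y_i\ \text{i.i.d. from }\nu.\tag{2}$$

A scaling function always exists (Appendix A). For $k=2$ and finitely supported $\nu$, finding it is ordinary symmetric matrix scaling.

**Theorem 1 (Moments accountant for two mixtures).** Let $\mu,\nu$ be probability measures of bounded support, and let $\Psi$ be a scaling function for $\nu$. Put $P=\mu*\mathcal N(0,\sigma^2I)$ and $Q=\nu*\mathcal N(0,\sigma^2I)$. Then
$$D_k(P\|Q)\le\frac1{k-1}\log\mathbb E\left[\frac{e^{H(X_1,\dots,X_k)/\sigma^2}}{\Psi(X_1)\cdots\Psi(X_k)}\right],\qquad X_i\ \text{i.i.d. from }\mu.\tag{3}$$
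Equality holds if $\nu$ is a point mass or if $\mu=\nu$.

*Proof.* Rescale so that $\sigma=1$. Define finite measures $\tilde\mu=\mu/\Psi$ and $\tilde\nu=\nu/\Psi$. Let $\eta$ be the image of the measure $e^{H(y_2,\dots,y_k)}\tilde\nu^{\otimes(k-1)}$ under the sum $y_2+\dots+y_k$. By (2) and (1),
$$\Psi(x)=\int e^{\langle x,b\rangle}d\eta(b),\qquad L_\eta=L_{\tilde\nu}^{\,k-1}.$$

Given a mean $x$, draw $Y\sim\mathcal N(x,I)$. Independently draw $B$ from the probability measure $e^{\langle x,b\rangle}d\eta(b)/\Psi(x)$. With respect to $\gamma\otimes\eta$, the pair $(Y,B)$ has density
$$\frac{e_x(y)\,e^{\langle x,b\rangle}}{\Psi(x)}=\frac{e_x(y+b)}{\Psi(x)}.$$
Its density is therefore $L_{\tilde\mu}(y+b)$ when $x\sim\mu$, and $L_{\tilde\nu}(y+b)$ when $x\sim\nu$. The corresponding laws of $Y$ are $P$ and $Q$.

Discarding $B$ is post-processing, and the image of $\gamma\otimes\eta$ under $y+b$ is $L_\eta\,\gamma$. Hence
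$$e^{(k-1)D_k(P\|Q)}\le\iint\frac{L_{\tilde\mu}(y+b)^k}{L_{\tilde\nu}(y+b)^{k-1}}\,d\gamma(y)\,d\eta(b)=\int\frac{L_{\tilde\mu}^k}{L_{\tilde\nu}^{k-1}}\,L_\eta\,d\gamma=\int L_{\tilde\mu}^k\,d\gamma .$$
By (1), the last integral is the expectation in (3).

If $\nu$ is a point mass, then $B$ is deterministic and the inequality is an equality. If $\mu=\nu$, the expectation equals 1 by (2). ∎

We will need the following consequence.

**Lemma 2.** For a probability measure $\nu$ and an integer $l\ge2$, we have $\int L_\nu^{1-l}d\gamma\le\int e^{3H}d\nu^{\otimes l}$.

*Proof.* Theorem 1 with $\mu=\delta_0$, $k=l$ and $\sigma=1$ bounds the left side by $\Psi(0)^{-l}$. By (2), $\Pi=e^H\tilde\nu^{\otimes l}$ is a symmetric probability measure with marginals $\nu$. Put $a=\int\log\Psi\,d\nu$. Jensen's inequality gives
$$0=\log\int\frac{e^H}{\prod_i\Psi(y_i)}\,d\nu^{\otimes l}\ge\int H\,d\nu^{\otimes l}-la\ge-la,$$
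so $a\ge0$. It also gives
$$\log\Psi(0)=\log\mathbb E_\Pi\Big[\Psi(y_1)\,e^{-\sum_{j\ge2}\langle y_1,y_j\rangle}\Big]\ge a-\frac2l\,\mathbb E_\Pi H,$$
$$\log\int e^{3H}d\nu^{\otimes l}=\log\mathbb E_\Pi\Big[e^{2H}\prod_i\Psi(y_i)\Big]\ge2\,\mathbb E_\Pi H+la.$$
Thus $-l\log\Psi(0)\le2\,\mathbb E_\Pi H-la\le\log\int e^{3H}d\nu^{\otimes l}$. ∎

### B. Shuffling at Arbitrary Weights

For group orbits, a higher order can be traded for a lower noise level at the same rate as for the plain Gaussian mechanism.

**Lemma 3.** Let $D(\alpha,t)=D_\alpha(P_f\|P_{f'})$ at noise variance $t$. For each $t>0$, the function $\alpha\mapsto D(\alpha,\alpha t)$ is nonincreasing on $(1,\infty)$.

The proof is in Appendix B.

**Theorem 2 (Accountant for shuffling).** Let $G$ be any compact group and $f,f'$ any inputs. For an integer $k\ge2$, put $A(x,y)=\mathbb E\,e^{H(g_1x,\,g_2y,\dots,g_ky)/\sigma^2}$. Then
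$$D_k(P_f\|P_{f'})\le\frac1{k-1}\log\frac{A(f,f)\,A(f',f')^{k-1}}{A(f,f')^k}.\tag{4}$$
For a real $\alpha\ge2$, put $K(x,y)=\mathbb E\,e^{-\alpha\|x-gy\|^2/(4\sigma^2)}$. Then
$$D_\alpha(P_f\|P_{f'})\le\log\frac{K(f,f)\,K(f',f')}{K(f,f')^2}.\tag{5}$$

*Proof.* Let $\mu$ and $\nu$ be the laws of $gf$ and $gf'$. The function $A(\cdot,f')$ is constant on orbits, so $\Psi(x)=A(x,f')/A(f',f')^{(k-1)/k}$ solves (2). Substituting it in (3) gives (4).

Lemma 3 gives $D(\alpha,\sigma^2)\le D(2,2\sigma^2/\alpha)$. Apply (4) with $k=2$ at variance $2\sigma^2/\alpha$. There $A(x,y)=K(x,y)e^{\alpha(\|x\|^2+\|y\|^2)/(4\sigma^2)}$, and the norm factors cancel in the ratio. ∎

For the trivial group, (5) is the exact value $\alpha\|f-f'\|^2/(2\sigma^2)$. The bound is symmetric in $f$ and $f'$, and it vanishes when they differ by a symmetry. When $G$ permutes neurons, $K$ is a normalized permanent of a positive matrix, which can be approximated in randomized polynomial time [23].

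### C. Privacy Guarantee of Shuffled Gaussian

We now take the worst case over inputs. Let $\mathcal K=-\mathcal K$ be a compact convex set of query values, let $0<\theta\le1$, and define
$$\varepsilon_\alpha=\sup\{D_\alpha(P_f\|P_{f'}):\ f,f'\in\mathcal K,\ f-f'\in\theta\mathcal K\}.$$
The setting of [2], with norm bound $c'$ and sensitivity $c\le c'$, is a ball of radius $c'$ with $\theta=c/c'$. Define
$$\Lambda_k(s)=\frac1{k(k-1)}\max_{w\in\mathcal K}\log\mathbb E\,e^{sH(g_1w,\dots,g_kw)}.$$

**Theorem 3 (Worst-case privacy for every symmetry).** For every $G$, $\mathcal K$, $\theta$, $\sigma$ and every integer $\alpha\ge2$, with $k=\lceil1+\theta(\alpha-1)\rceil$,
$$\alpha\theta^2\,\Lambda_k\!\left(\frac1{2\sigma^2}\right)\ \le\ \varepsilon_\alpha\ \le\ \alpha\theta^2\,\Lambda_k\!\left(\frac8{\sigma^2}\right).\tag{6}$$

The two arguments differ by a factor of 16. Calibrating $\sigma$ by the upper bound therefore uses at most 4 times the least noise that meets a given Rényi budget. For all orders up to $1+1/\theta$ we have $k=2$, and only the distribution of $\langle w,gw\rangle$ matters.

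*Proof.* Rescale so that $\sigma=1$.

**Upper bound.** Write $m=(f+f')/2$ and $f-f'=\theta w$, where $m,w\in\mathcal K$. Let $G$ act on two copies of $\mathbb R^n$ at once. Consider the shuffled Gaussian on the inputs
$$F_\pm=\big(\sqrt2\,m,\ \pm\theta w/\sqrt2\big).$$
If its output is $(Y_1,Y_2)$, then $(Y_1+Y_2)/\sqrt2$ has law $P_f$ or $P_{f'}$. It suffices to bound $D=D_\alpha(P_{F_+}\|P_{F_-})$.

The pair $(g,Y_1)$ has the same law under both inputs. Condition on $Y_1$, and let $M_l(s)$ be the function of Lemma 1 for the conditional law of $gw$. The conditional densities of $Y_2$ with respect to $\gamma$ are $L(z)$ and $L(-z)$, where $L$ belongs to the conditional law of $\theta gw/\sqrt2$. By Cauchy–Schwarz, (1) and Lemma 2,
$$\int L(z)^\alpha L(-z)^{1-\alpha}d\gamma(z)\le\sqrt{M_{2\alpha}(\theta^2/2)\,M_{2\alpha-1}(3\theta^2/2)}.$$

Put $\kappa=\theta^2\frac{\alpha(\alpha-1)}{k(k-1)}$. Since $k-1\ge\theta(\alpha-1)$ and $k\ge\theta\alpha$, we have $\kappa\le1$. By Lemma 1, the two factors under the root are at most $M_k(3\kappa)$ and $M_k(6\kappa)$. Averaging over $Y_1$ and using the concavity of $x^\kappa$,
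$$e^{(\alpha-1)D}\le\mathbb E\,M_k(6\kappa)\le\big(\mathbb E\,M_k(6)\big)^\kappa.$$

Applying (1) conditionally on $Y_1$ shows that
$$\mathbb E\,M_k(6)=e^{(k-1)D_k(P_F\|P_{F'})},\qquad F=(\sqrt2\,m,\sqrt6\,w),\quad F'=(\sqrt2\,m,0).$$
Now use (4). The second component of $F'$ is zero, so $A(F,F')=A(F',F')$, and this is at least 1 by Lemma 1. Therefore
$$\mathbb E\,M_k(6)\le A(F,F)=\mathbb E\,e^{2H(g_1m,\dots,g_km)+6H(g_1w,\dots,g_kw)}\le e^{k(k-1)\Lambda_k(8)}.$$
The last step is Hölder's inequality with exponents $4$ and $4/3$. Substituting the value of $\kappa$ gives $D\le\alpha\theta^2\Lambda_k(8)$.

**Lower bound.** Fix $w\in\mathcal K$ and write $R_j(s)=D_j(P_{\sqrt s\,w}\|P_0)$. By (1), $\Lambda_k(s)$ is the maximum over $w$ of $R_k(s)/k$. For integer $j$, Lemma 1(a) applies to $R_j$. Lemma 3 says that
$$R_p(s)\le R_j(sp/j)\qquad(1<j\le p).\tag{7}$$
If $\theta=1$, then $k=\alpha$ and the pair $(w,0)$ proves the claim. Assume $\theta<1$, and put $\beta=1+\theta(\alpha-1)<\alpha$.

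Let $P=P_w$ and $Q=P_{(1-\theta)w}$, so that $D_\alpha(P\|Q)\le\varepsilon_\alpha$. For $1<j\le\beta$, apply Hölder's inequality with exponents $\alpha/j$ and $\alpha/(\alpha-j)$ to
$$e^{(j-1)R_j(1)}=\mathbb E_Q\Big[\Big(\frac{dP}{dQ}\Big)^j\Big(\frac{dQ}{dP_0}\Big)^{j-1}\Big].$$
With $p=j(\alpha-1)/(\alpha-j)$, this gives
$$R_j(1)\le\frac{j(\alpha-1)}{\alpha(j-1)}\,\varepsilon_\alpha+R_p\big((1-\theta)^2\big).$$
Since $p/j\le1/(1-\theta)$, the last term is at most $R_j(1-\theta)$ by (7). Hence
$$\varepsilon_\alpha\ge\frac{\alpha(j-1)}{j(\alpha-1)}\big[R_j(1)-R_j(1-\theta)\big].\tag{8}$$

*Case $\beta\le2$.* Take $j=\beta$ and $q=1+(\beta-1)/(1-\theta)$. Hypercontractivity gives
$$R_\beta(1-\theta)\le R_q(1-\theta)\le\frac q{q-1}\cdot\frac{\beta-1}\beta R_\beta(1)=\Big(1-\frac\theta\beta\Big)R_\beta(1).$$
Then (8) yields $\varepsilon_\alpha\ge\alpha\theta^2R_\beta(1)/\beta^2$.

*Case $\beta>2$.* Take $j=k-1$. Then $j\ge2$ and $j-1\ge\theta(\alpha-1)/2$. Convexity gives $R_j(1-\theta)\le(1-\theta)R_j(1)$.

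In both cases $k/2\le j\le k$ and $\varepsilon_\alpha\ge\alpha\theta^2R_j(1)/(2j)$. By (7) and convexity,
$$R_j(1)\ge R_k(j/k)\ge\frac{2j}k\,R_k(1/2).$$
Maximizing over $w$ completes the proof. ∎

For $\alpha\le1+1/\theta$, the proof also shows
$$\varepsilon_\alpha\ge\tfrac14\,\alpha\theta^2\max_{w\in\mathcal K}\mathrm{KL}(P_w\|P_0).$$
Without shuffling, this is an equality once the factor $\frac14$ is removed. Up to that factor, a symmetry reduces the privacy loss only as much as it moves every output toward pure noise.

### D. Permutations and Rotations

On the full ball, permutations give no worst-case gain. The inputs $0$ and $c\mathbf 1/\sqrt d$ are fixed by every permutation, so they have the privacy of the plain Gaussian mechanism. The analysis of [2] sets such inputs aside. A mechanism can exclude them by centering its query, and the vector singled out in [2] then maximizes our formula exactly.

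**Theorem 4 (Extremal vector).** Let $G$ permute the $d\ge2$ rows of a $d\times r$ matrix. Let $\mathcal K$ consist of the matrices of Frobenius norm at most $c'$ whose rows sum to zero. For all $k\ge2$ and $s\ge0$,
$$k(k-1)\Lambda_k(s)=\log\mathbb E\exp\left(\frac{s\,c'^2}{d-1}\Big(d\,C_k-\binom k2\Big)\right),$$
where $C_k$ counts the equal pairs among $k$ independent uniform draws from $\{1,\dots,d\}$. The maximum is attained by a matrix whose only nonzero column is proportional to $(d-1,-1,\dots,-1)$.

The proof is in Appendix C. For $2\le\alpha\le1+c'/c$, Theorems 3 and 4 give
$$\frac{\alpha c^2}{2c'^2}\Big(\frac{c'^2}{2\sigma^2}-\log d\Big)\le\varepsilon_\alpha\le\frac{\alpha c^2}{2c'^2}\log\Big(1+\frac{e^{8c'^2/\sigma^2}-1}{d}\Big).$$
Amplification thus begins at $\sigma^2$ of order $c'^2/\log d$. Here $d$ counts the interchangeable rows, whatever the number of parameters.

Continuous symmetry is much stronger. For $G=O(n)$ and a unit vector $u$, we have $\mathbb E\,e^{s\langle u,gu\rangle}\le e^{s^2/(2n)}$. On the ball of radius $c'$, and for the same orders, (6) gives
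$$\varepsilon_\alpha\le\frac{\alpha c^2}{2\sigma^2}\cdot\frac{32\,c'^2}{n\sigma^2}.$$

## V. Shuffled DPSGD

### A. The Algorithm

The shuffled weights of [2] form disjoint blocks. Block $b$ is a $d_b\times r_b$ matrix, and each row collects the weights of one hidden neuron or attention channel. The group permutes the rows within each block. One step is
$$W_{t+1}=g_t\big(W_t-\tau(u_t+\sigma Z_t)\big),\qquad t=0,\dots,T-1,$$
where $\tau$ is the step size and $u_t$ is the clipped batch gradient, with $\|u_t\|\le c'$. Permuting $W_t$ permutes $u_t$ in the same way.

### B. Privacy Budget Accountant

Given $W_t$, the next iterate is a Gaussian mixture over the batch and the shuffle, so Theorem 1 applies to it. The vector being shuffled is $W_t-\tau u_t$, however, and clipping bounds only $u_t$. The weights themselves identify the rows.

**Theorem 5 (Repeated shuffles can be undone).** Let
$$\zeta=T\,e^{c'^2/(2\sigma^2)}\sum_b d_b^2\,(4/5)^{r_b/2}.$$
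Fix any initialization and any loss invariant under the group. If releasing $(W_1,\dots,W_T)$ is $(\varepsilon,\delta)$-DP, then releasing the trajectory of the algorithm that shuffles only at its first step is $(\varepsilon,\delta+(1+e^\varepsilon)\zeta)$-DP.

The proof is in Appendix D. For BERT-base, $r_b\ge1536$ and $\sum_bd_b^2<1.2\times10^8$. If $T\le10^6$ and $c'/\sigma\le10$, then $\zeta<10^{-38}$. A composition theorem certifies the whole trajectory. In this range it therefore cannot justify a privacy discount at every step, as is used in [2].

## VI. Conclusion

The moments accountant extends to any two Gaussian mixtures with bounded means after a Sinkhorn rescaling. For symmetries, the extension has a closed form and determines the worst-case Rényi privacy within a factor of 4 in the noise.

Our converse is a worst-case statement. We do not claim that (3) is tight for each pair, and for a given pair one should take the smaller of (4) and the unshuffled bound. Theorem 5 concerns released trajectories and leaves open what shuffling achieves when only the final model is released.

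## Appendix

### A. Existence of a Scaling Function

Take $\sigma=1$, and let $\nu$ be supported in the closed ball $\mathcal B$ of radius $R$ about the origin. For $\psi\in C(\mathcal B)$ define
$$\Phi\psi(x)=\log\mathbb E\,e^{H(x,Y_2,\dots,Y_k)-\sum_{i\ge2}\psi(Y_i)}.$$
The gradient of $\Phi\psi$ is an average of $Y_2+\dots+Y_k$, so $\Phi\psi$ is $(k-1)R$-Lipschitz.

The $(k-1)R$-Lipschitz functions on $\mathcal B$ that vanish at zero form a compact convex subset of $C(\mathcal B)$. The continuous map $\psi\mapsto\Phi\psi-\Phi\psi(0)$ preserves this set. Schauder's theorem gives $\psi$ and a constant $a$ with $\Phi\psi=\psi+a$ on $\mathcal B$.

Since $\Phi(\psi+t)=\Phi\psi-(k-1)t$, the function $\psi+a/k$ is a fixed point of $\Phi$ on $\mathcal B$. Thus $\Psi=\exp\Phi(\psi+a/k)$ solves (2) on all of $\mathbb R^n$. ∎

### B. Proof of Lemma 3

Let $p,q$ be the two densities at variance $t$. Put $\phi=\log(p/q)$, let $\pi$ be the probability density proportional to $p^\alpha q^{1-\alpha}$, and let $J=\mathbb E_\pi\|\nabla\phi\|^2$. The means are bounded, so $\nabla\phi$ is bounded and all integrands below have Gaussian tails. This justifies differentiation under the integral and integration by parts.

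Both densities satisfy $\partial_t=\frac12\Delta$. Integration by parts gives
$$\partial_t\int p^\alpha q^{1-\alpha}=-\frac{\alpha(\alpha-1)}2\int p^\alpha q^{1-\alpha}\|\nabla\phi\|^2,$$
so $\partial_tD=-\alpha J/2$. Differentiating in the order gives
$$\partial_\alpha D=\frac{\mathbb E_\pi\phi-D}{\alpha-1}=\frac{\mathrm{KL}(\pi\|p)}{(\alpha-1)^2}.$$

The function $h=\pi/p$ is proportional to $e^{(\alpha-1)\phi}$. Both $h$ and $\|\nabla\log h\|$ are invariant under $G$. An invariant function has the same expectation under $p$ as under $\mathcal N(f,tI)$, so the log-Sobolev inequality applies and gives
$$\mathrm{KL}(\pi\|p)\le\tfrac t2(\alpha-1)^2J.$$
Hence $\alpha\,\partial_\alpha D+t\,\partial_tD\le0$, which is the claim. ∎

### C. Proof of Theorem 4

By Lemma 1(a) and rescaling, it suffices to consider $\|w\|=c'=1$. Let $V=gw$. Then $\mathbb EV=0$. For any matrix $y$ with centered version $\bar y$, the variance formula for a random permutation gives
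$$\mathbb E\langle V,y\rangle^2=\frac{\|w\bar y^{\top}\|_F^2}{d-1}\le\frac{\|y\|^2}{d-1}.$$

Define the unit vector $U=(\sqrt{1-1/d}\,V,\ 1/\sqrt d)$. It satisfies $\mathbb E\,UU^\top\preceq I/d$. For independent copies,
$$\langle V_i,V_j\rangle=\frac{d\langle U_i,U_j\rangle-1}{d-1},\qquad\mathbb E\langle U_1,U_2\rangle=\frac1d.$$
For the matrix named in the theorem, $U$ is uniform on $d$ orthonormal vectors, so $H(U_1,\dots,U_k)$ has the law of $C_k$. We must show that this case maximizes $\mathbb E\,e^{sH(U_1,\dots,U_k)}$ for all $s\ge0$.

Expanding the exponential gives a nonnegative combination of the numbers
$$t(\Gamma)=\mathbb E\prod_{ij\in\Gamma}\langle U_i,U_j\rangle,$$
indexed by loopless multigraphs $\Gamma$. The group acts transitively on the support of $U$, so conditioning on one vertex does not change $t(\Gamma)$. Hence $t$ is multiplicative over the blocks of $\Gamma$, meaning its maximal connected subgraphs without a cut vertex. In the orthonormal case, a block on $j$ vertices has value $d^{1-j}$. It remains to show $|t(\Gamma)|\le d^{1-j}$ for every such block.

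A single edge has value $1/d$. In any other block, choose an edge $v_1v_j$. The st-numbering theorem [22] orders the vertices $v_1,\dots,v_j$ so that each interior vertex has an earlier and a later neighbor. Orient all edges forward, except the chosen edge, which points from $v_j$ to $v_1$. Every vertex other than $v_1$ now has $a\ge1$ incoming and $b\ge1$ outgoing edges. Associate with it the operator
$$S_{a,b}=\mathbb E\big[U^{\otimes b}(U^{\otimes a})^\top\big].$$
For a tensor $y$ of order $a\ge1$, contracting only its first index gives
$$\mathbb E\langle U^{\otimes a},y\rangle^2\le\mathbb E\|y(U,\cdot)\|^2\le\|y\|^2/d.$$
By Cauchy–Schwarz, $\|S_{a,b}\|\le1/d$.

Condition on the value $u$ at $v_1$, and start from the unit tensor with one factor $u$ for each edge leaving $v_1$. Average out $v_2,\dots,v_j$ in order. Each step applies an operator $S_{a,b}$ to the incoming edges and the identity to the other open edges. At the end one vector remains, and its inner product with $u$ is $t(\Gamma)$. There are $j-1$ steps, so $|t(\Gamma)|\le d^{1-j}$. ∎

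### D. Proof of Theorem 5

Rescale the weights so that $\tau\sigma=1$, and put $R=c'/\sigma$. Let $(U_t)$ be the trajectory that shuffles only at its first step. The gradient commutes with permutations and the noise law is invariant. We may therefore couple the two algorithms so that $W_1=U_1$ and each $W_t$ is a row permutation of $U_t$.

Suppose $U_t$ has been recovered. Place each row of $W_{t+1}$ at the position of the nearest row of $U_t$ in the same block. This rule does not use the dataset.

Let $x_i,x_j$ be two rows of $U_t$ in block $b$, at distance $\rho$. Row $i$ moves to $x_i+a+z$, where $\|a\|\le R$ and $z$ is a fresh standard Gaussian vector. The new row is at least as close to $x_j$ as to $x_i$ only if $\langle a+z,x_j-x_i\rangle\ge\rho^2/2$. Given the past and the batch, this has probability at most
$$e^{-(\rho/2-R)_+^2/2}\le e^{R^2/2-\rho^2/16},$$
because $(x-R)_+^2\ge x^2/2-R^2$ for $x\ge0$.

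For $t\ge1$, the difference $x_j-x_i$ contains an independent $\mathcal N(0,2I_{r_b})$ summand from the preceding step. For every fixed vector $v$, a Gaussian integral gives
$$\mathbb E\,e^{-\|v+\sqrt2Z\|^2/16}\le(4/5)^{r_b/2}.$$
A union bound over steps, blocks and pairs of rows shows that all of $(U_t)$ is recovered except with probability $\zeta$.

On every dataset, $(U_t)$ is thus within total variation $\zeta$ of a fixed post-processing of $(W_t)$. Applying this on two neighboring datasets adds at most $(1+e^\varepsilon)\zeta$ to $\delta$. ∎
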